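\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{First-order Methods Escape Generic Saddle Points from Every Initialization: The case of Shuffled Step-sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient methods are known to avoid strict saddle points when the initial point is random, or when the steps have random directions. The first guarantee says nothing about a given initial point and allows exponentially long delays. The second gives up following the gradient.

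We show that for generic objectives it is enough to randomize the \emph{order} of the step-sizes. Take any strictly decreasing, vanishing, non-summable schedule, split it into consecutive pairs, and swap each pair with probability $1/2$. Then gradient descent, mirror descent, proximal point and manifold descent almost surely avoid saddles from \emph{every} non-critical initial point. The genericity assumption is an explicit condition on the third derivative at the saddle. Under a quantitative form of this condition, gradient descent with two shuffled constant step-sizes finds an approximate second-order stationary point in polynomial time, with no explicit dependence on the dimension. For a fixed generic objective it gets within distance $\epsilon$ of a local minimizer, with probability $1-p$, in $O\big(\log\frac1\epsilon+\log\frac1p+\log\frac1{\norm{\nabla f(x_0)}}\big)$ steps, uniformly over a compact sublevel set. Each of the three terms is necessary.
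\end{abstract}

\section{Introduction}
A basic question in non-convex optimization is how much randomness a first-order method needs in order to get past saddle points. There are two standard answers.

The first is to randomize the initial point. Gradient descent with a small constant step-size converges to a strict saddle only from a set of measure zero \cite{LSJR,PP}, and the same holds for several related methods \cite{LPP}. Panageas, Piliouras and Wang \cite{PPW} treated the time non-homogeneous system
\begin{equation}\label{eq:GD}
x_{k+1}=x_k-\alpha_k\nabla f(x_k)
\end{equation}
with vanishing step-sizes, together with mirror descent, proximal point and manifold descent. Mu\c{s}at and Boumal \cite{MB} allowed non-isolated saddles and non-Lipschitz gradients, and Qiu et al.\ \cite{QMMZ} extended the approach to stochastic recursions. All these theorems exclude an unknown set of initial points, so they do not apply to a warm start or to a prescribed start such as the uniform distribution in multiplicative weights. They are also asymptotic, and escape from a random start can take exponential time \cite{Du}.

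The second answer is to randomize the direction of the steps. Noise that excites the unstable directions gives avoidance from every initial point \cite{Pem} and polynomial escape times \cite{Ge,Jin}. The method then no longer follows the gradient.

We give a third answer, which uses the time dependence in (\ref{eq:GD}) as a resource. The stable manifold constructed in \cite{PPW} depends on the step-sizes. We show that it generically depends even on their order, strongly enough that no initial point can be trapped for more than a null set of orders. Our main results are stated below informally.

\begin{theorem}[Informal]\label{thm:inf1}
Fix a strictly decreasing schedule of small step-sizes with $a_k\to0$ and $\sum a_k=\infty$, and swap each pair $(a_{2j},a_{2j+1})$ independently with probability $1/2$. For a generic objective and every non-critical initial point, Gradient Descent, Mirror Descent, Proximal Point and Manifold Descent converge to a saddle point with probability zero.
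\end{theorem}

\begin{theorem}[Informal]\label{thm:inf2}
Normalize the derivatives of $f$ of orders two to four, and use the step-sizes $\frac12,\frac14$ in random order within each pair. If the genericity condition holds with margin $\delta$, then from every non-critical $x_0$, with high probability, Gradient Descent finds a point with $\norm{\nabla f}\le\epsilon$ and $\lambda_{\min}(\nabla^2f)>-\delta$ within
\[
\big(f(x_0)-\inf f\big)\cdot\big(10\,\epsilon^{-2}+\tilde O(\delta^{-12})\big)
\]
steps. On a compact sublevel set of a generic objective it converges linearly to a local minimizer, after a delay that is logarithmic in $1/\norm{\nabla f(x_0)}$.
\end{theorem}

The algorithm in Theorem \ref{thm:inf2} uses exact gradients, decreases $f$ at every step, never tests whether it is near a saddle, and consumes one random bit per two steps. To our knowledge, this is the first polynomial bound from an arbitrary initial point for a method that moves only along the negative gradient. Some genericity assumption is unavoidable: if a symmetry confines the gradients to a hyperplane, no choice of step-sizes leaves that hyperplane.

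The closest earlier result is due to Chen, Li and Lu \cite{CLL}. They prove that coordinate descent with random coordinates and continuously distributed step-sizes avoids generic non-degenerate saddles from every non-saddle initial point, without a rate. Their mechanism is present in the linearization at the saddle, whereas ours is absent from it. Daneshmand et al.\ \cite{DKLH} obtain dimension-free escape for stochastic gradients whose variance along negative curvature is bounded below. Beneventano \cite{Ben} studies the escape caused by sampling data without replacement, under a condition that requires sample gradients that do not vanish at the saddle. In our setting all randomness disappears at the saddle. The order of step-sizes is also known to matter for the stability of accelerated schedules \cite{AGZ}. We borrow the comparison of two coupled runs from Jin et al.\ \cite{Jin} and invariant cones from stable manifold theory \cite{Shub}. The alignment of gradients with eigenvectors that we use is that of the power method; see \cite{BBMS} for a recent study near minimizers.

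\paragraph*{Organization of the paper.}
Section \ref{sec:prelim} contains the definitions and Section \ref{sec:intuition} explains the mechanism. Section \ref{sec:main} states a non-trapping theorem for shuffled dynamical systems, and Section \ref{sec:app} derives Theorem \ref{thm:inf1} from it. Section \ref{sec:time} proves Theorem \ref{thm:inf2}. The two longer proofs are in the appendix.

\paragraph*{Notation.}
We write $\norm{\cdot}$ for the Euclidean norm and the induced norms of multilinear maps. The third derivative $D^3f(x)$ is a symmetric trilinear form, and $D^3f(x)[v,v]$ is the vector representing $D^3f(x)[v,v,\cdot]$. For a symmetric matrix $H$ and $w\neq0$, the residual
\[
\res_H(w)=\min_{\lambda\in\R}\norm{Hw-\lambda w}/\norm{w}
\]
measures how far $w$ is from being an eigenvector.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}[Strict saddle]
A point $x^*$ is critical if $\nabla f(x^*)=0$. A critical point is non-degenerate if $\nabla^2f(x^*)$ is invertible, and is a strict saddle if $\lambda_{\min}(\nabla^2f(x^*))<0$.
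\end{definition}

\begin{definition}[Shuffled step-sizes]
Let $(a_k)_{k\ge0}$ be positive numbers with $a_{2j}\ne a_{2j+1}$ for all $j$, and let $\sigma_0,\sigma_1,\dots$ be independent fair bits. The shuffled step-sizes are
\[
(\alpha_{2j},\alpha_{2j+1})=\begin{cases}(a_{2j},a_{2j+1})&\text{if }\sigma_j=0,\\(a_{2j+1},a_{2j})&\text{if }\sigma_j=1.\end{cases}
\]
We call them \emph{vanishing} if $a_k\to0$ and $\sum_ka_k=\infty$.
\end{definition}

The initial point is always deterministic, and all probabilities refer to the bits $\sigma_j$.

\begin{definition}[Coupled saddle]\label{def:coupled}
Let $H$ be a symmetric matrix with a negative eigenvalue, and let $B:\R^d\times\R^d\to\R^d$ be symmetric and bilinear. The pair $(H,B)$ is \emph{coupled} if for every eigenvector $v$ of $H$ with nonnegative eigenvalue there is an eigenvector $u$ with negative eigenvalue such that $\langle B[v,v],u\rangle\neq0$. A strict saddle $x^*$ is coupled if $(\nabla^2f(x^*),D^3f(x^*))$ is, so that the requirement reads
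\[
D^3f(x^*)[v,v,u]\ne0 .
\]
\end{definition}

A coupled saddle may be degenerate or non-isolated. The quantitative version is as follows.

\begin{definition}[$\delta$-coupled saddle]\label{def:delta}
Let $H=\nabla^2f(x)$ and let $P$ be the orthogonal projector onto the eigenvectors of $H$ with eigenvalue at most $-\delta$. The point $x$ is a \emph{$\delta$-saddle} if $\norm{\nabla f(x)}\le\delta$ and $P\ne0$. It is \emph{$\delta$-coupled} if moreover every unit vector $v$ with $\norm{Pv}\le\delta$ and $\res_H(v)\le\delta$ satisfies $\norm{P\,D^3f(x)[v,v]}\ge\delta$.
\end{definition}

\section{Intuition and Overview}\label{sec:intuition}
For a quadratic with Hessian $H$, two gradient steps multiply the iterate by $(I-\beta H)(I-\alpha H)$. The factors commute, so shuffling achieves nothing. Now add one cubic term:
\[
f(s,u)=\tfrac12s^2-\tfrac12u^2+c\,s^2u,\qquad c\neq0 .
\]
Start at a point with gradient $(V_s,V_u)$, and take the steps $\alpha,\beta$ in both orders. The two end points differ by exactly
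\[
c\,\alpha\beta(\beta-\alpha)\,\big(2V_sV_u,\;V_s^2\big).
\]
Along a trajectory that converges to the saddle we have $|V_u|\ll|V_s|$. The difference is therefore tiny, but it points almost exactly in the unstable direction. Once the later step-sizes are fixed, the stable manifold is a nearly horizontal curve, and it cannot contain both points. So at least one of the two orders escapes.

\begin{remark}[Both hypotheses are needed]
For any one fixed order, this saddle attracts a curve of initial points \cite{PPW}. If $c=0$, the line $u=0$ is invariant under all step-sizes.
\end{remark}

\subsection{Technical Overview}
A swap perturbs the iterate by about $\alpha^2|\beta-\alpha|\norm{\nabla f}^2$. This vanishes to second order at the saddle, and the iterates have finite support. Hence neither excitation estimates nor volume arguments apply. We use only the \emph{direction} of the perturbation, which is $D^3f[v,v]$ for the normalized gradient $v$. Near a saddle the gradient follows a perturbed power iteration, so $v$ is infinitely often close to an eigenvector. At each such time the conditional probability of being trapped is at most $1/2$, and L\'evy's zero-one law finishes the proof.

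A running time needs more. The gradient may shrink exponentially while we wait to see whether one swap has succeeded, so consecutive trials would take geometrically increasing times. We therefore analyze $m$ swaps inside one window. The separation created by the first swap outgrows the effect of all later ones. Consequently, the tree of bit patterns that remain stuck can branch only when $v$ is far from every eigenvector. The growth factor of the gradient is almost monotone, which limits such times to $O(\delta^{-2})$ along each path. Thus at most $2^{O(\delta^{-2})}$ of the $2^m$ patterns remain stuck.

\section{A Non-trapping Theorem for Shuffled Dynamical Systems}\label{sec:main}
Let $X$ be an open subset of $\R^d$ or a manifold, and consider the system $x_{k+1}=g(\alpha_k,x_k)$ on $X$.

\begin{theorem}[Non-trapping theorem]\label{thm:main}
Let $(\alpha_k)$ be vanishing shuffled step-sizes. Fix $x^*\in X$, local coordinates centered at $x^*$, a continuous $\R^d$-valued map $F$ defined near $x^*$, and a coupled pair $(H,B)$. Suppose that for each $\epsilon>0$ the following hold for all $x,y$ close enough to $x^*$ and all small enough $\alpha,\beta>0$:
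\begin{enumerate}
\item $\norm{g(\alpha,x)-g(\alpha,y)-(I-\alpha H)(x-y)}\le\epsilon\alpha\norm{x-y}$;
\item $\norm{F(g(\alpha,x))-(I-\alpha H)F(x)}\le\epsilon\alpha\norm{F(x)}$;
\item $\norm{g(\beta,g(\alpha,x))-g(\alpha,g(\beta,x))-\tfrac12\alpha\beta(\beta-\alpha)B[F(x),F(x)]}\le\epsilon\alpha\beta|\beta-\alpha|\norm{F(x)}^2$.
\end{enumerate}
Then $x^*$ has an open neighborhood $U$ such that for every $x_0\in X$,
\[
\PP\big(x_k\in U\text{ and }F(x_k)\ne0\text{ for all large }k\big)=0 .
\]
\end{theorem}

The proof is in Appendix \ref{app:main}. Condition 1 is the usual hypothesis of a stable manifold theorem, as in \cite{PPW}. The next lemma checks all three conditions for explicit schemes.

\begin{lemma}[Swap identity]\label{lem:swap}
Let $F$ be a $C^2$ vector field, $g(\alpha,x)=x-\alpha F(x)$ and $V=F(x)$. For real $\alpha,\beta$,
\begin{equation}\label{eq:swap}
g(\beta,g(\alpha,x))-g(\alpha,g(\beta,x))=\tfrac12\alpha\beta(\beta-\alpha)\,\bar B[V,V],
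\end{equation}
where $\bar B$ is a weighted average of $D^2F(x-\tau V)$ over $\tau$ in the convex hull of $\{0,\alpha,\beta\}$. If $F(x^*)=0$, then conditions 1--3 hold with $H=DF(x^*)$ and $B=D^2F(x^*)$.
\end{lemma}

\begin{proof}
Put $\psi(\tau)=F(x-\tau V)$, so that $g(\beta,g(\alpha,x))=x-\alpha\psi(0)-\beta\psi(\alpha)$. The left side of (\ref{eq:swap}) equals
\[
\alpha\big(\psi(\beta)-\psi(0)\big)-\beta\big(\psi(\alpha)-\psi(0)\big)
=\alpha\beta(\beta-\alpha)\int_0^1\!\!\int_0^1s\,\psi''\big(s\alpha+st(\beta-\alpha)\big)\,dt\,ds .
\]
Here $\psi''(\tau)=D^2F(x-\tau V)[V,V]$, and the weight $s$ has total mass $1/2$. This proves (\ref{eq:swap}), and condition 3 follows from the continuity of $D^2F$. Conditions 1 and 2 follow by integrating $DF$ along the segments $[y,x]$ and $[x,x-\alpha V]$.
\end{proof}

\begin{corollary}\label{cor:global}
Let $\mathcal A$ be a set of critical points of $f$. Suppose that each of them satisfies the hypotheses of Theorem \ref{thm:main} with a map $F$ that vanishes only at critical points, and that each $g(a_k,\cdot)$ maps non-critical points to non-critical points. Then $\PP(\lim_kx_k\in\mathcal A)=0$ for every non-critical $x_0$.
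\end{corollary}

\begin{proof}
Countably many of the neighborhoods given by Theorem \ref{thm:main} cover $\mathcal A$. A sequence with limit in $\mathcal A$ eventually stays in one of them, and no iterate is critical.
\end{proof}

\section{Applications}\label{sec:app}
Throughout this section the step-sizes are vanishing and shuffled. We say that a method \emph{always avoids} a set $\mathcal A$ if $\PP(\lim_kx_k\in\mathcal A)=0$ for every non-critical $x_0$. We treat the four methods in turn and then show that the coupling conditions are generic.

\subsection{Gradient Descent}
\begin{theorem}\label{thm:GD}
Let $f:\R^d\to\R$ be $C^3$ with $L$-Lipschitz gradient, and let $a_k<1/L$. Then gradient descent (\ref{eq:GD}) always avoids the set of coupled strict saddles.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:swap} with $F=\nabla f$. Since $\norm{\nabla f(g(\alpha,x))}\ge(1-\alpha L)\norm{\nabla f(x)}$, Corollary \ref{cor:global} applies.
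\end{proof}

\subsection{Mirror Descent}
Let $D\subset\R^d$ be open and convex; affine constraints are handled by working in the affine hull. By a mirror map we mean a $C^3$ function $\Phi$ on $D$ with positive definite Hessian such that $\nabla\Phi:D\to\R^d$ is a bijection. Mirror descent is
\[
\nabla\Phi(x_{k+1})=\nabla\Phi(x_k)-\alpha_k\nabla f(x_k).
\]
At a strict saddle $x^*\in D$, put $S=\nabla^2\Phi(x^*)$ and consider the eigenproblem $\nabla^2f(x^*)v=\lambda Sv$. We call $x^*$ \emph{$\Phi$-coupled} if for every eigenvector $v$ with nonnegative eigenvalue there is an eigenvector $u$, with eigenvalue $\mu<0$, such that
\begin{equation}\label{eq:MDc}
D^3f(x^*)[v,v,u]-\mu\,D^3\Phi(x^*)[v,v,u]\ne0 .
\end{equation}

\begin{theorem}\label{thm:MD}
Let $f$ be $C^3$ on $D$, let $L\Phi-f$ be convex, and let $a_k<1/L$. Then mirror descent always avoids the set of $\Phi$-coupled strict saddles in $D$.
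\end{theorem}

\begin{proof}
In the variable $y=\nabla\Phi(x)$, the method is the explicit scheme for the $C^2$ field $F=\nabla f\circ(\nabla\Phi)^{-1}$. At $y^*=\nabla\Phi(x^*)$, the derivative $DF=\nabla^2f(x^*)S^{-1}$ is self-adjoint for the inner product $y^\top S^{-1}y'$. Its eigenvectors are the vectors $Sv$, and it has a negative eigenvalue. The chain rule gives
\[
D^2F(y^*)[Sv,Sv]=D^3f(x^*)[v,v]-\nabla^2f(x^*)S^{-1}D^3\Phi(x^*)[v,v].
\]
The inner product of this vector with $Su$ is the left side of (\ref{eq:MDc}). So Lemma \ref{lem:swap} gives the hypotheses of Theorem \ref{thm:main} in orthonormal coordinates for this inner product. If $x_{k+1}$ is critical, then the strictly convex function $\Phi-\alpha_kf$ has the same gradient at $x_k$ and $x_{k+1}$, so $x_k=x_{k+1}$. Hence Corollary \ref{cor:global} applies.
\end{proof}

\subsection{Proximal Point}
The update rule is $g(\alpha,x)=\arg\min_z f(z)+\frac1{2\alpha}\norm{x-z}^2$.

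\begin{theorem}\label{thm:PP}
Let $f:\R^d\to\R$ be $C^3$ with $L$-Lipschitz gradient, and let $a_k<1/L$. Then the proximal point method always avoids the set of coupled strict saddles.
\end{theorem}

\begin{proof}
The map $g(\alpha,\cdot)$ is the inverse of $e_\alpha(z)=z+\alpha\nabla f(z)$, so it maps non-critical points to non-critical points. Take $F=\nabla f$ and $H=\nabla^2f(x^*)$. For $z=g(\alpha,x)$ we have $D_xg=(I+\alpha\nabla^2f(z))^{-1}$ and $F(z)=(I+\alpha\bar H)^{-1}F(x)$, where $\bar H$ is the mean Hessian on $[z,x]$. This gives conditions 1 and 2.

For condition 3, let $y=g(\beta,g(\alpha,x))$, so that $x=e_\alpha(e_\beta(y))$, and put $\tilde x=e_\beta(e_\alpha(y))$. Identity (\ref{eq:swap}) with steps $-\alpha,-\beta$ gives
\[
\tilde x-x=-\tfrac12\alpha\beta(\beta-\alpha)\bar B[F(y),F(y)].
\]
The map $G=g(\alpha,g(\beta,\cdot))$ sends $\tilde x$ to $y$, so the difference in condition 3 is $G(\tilde x)-G(x)$. As $(\alpha,\beta,x)\to(0,0,x^*)$, we have $DG\to I$ uniformly, $\bar B\to D^3f(x^*)$ and $F(y)=F(x)+o(\norm{F(x)})$. Thus condition 3 holds with $B=-D^3f(x^*)$, and Corollary \ref{cor:global} applies.
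\end{proof}

\subsection{Manifold Gradient Descent}
Let $M\subset\R^N$ be a compact $C^\infty$ submanifold without boundary, with nearest point projection $P_M$, and let $f:M\to\R$ be $C^\infty$. The update rule is $g(\alpha,x)=P_M(x-\alpha\nabla_Rf(x))$, where $\nabla_R$ is the Riemannian gradient. Near a saddle $x^*$, write $M$ as a graph $\{(x,h(x))\}$ over its tangent space, with $h(0)=0$ and $Dh(0)=0$. We call $x^*$ coupled if it is coupled in these coordinates.

\begin{theorem}\label{thm:MGD}
There is $\bar a>0$, depending on $M$ and $f$, such that manifold gradient descent with $a_k\le\bar a$ always avoids the set of coupled strict saddles.
\end{theorem}

\begin{proof}
We have $\norm{g(\alpha,x)-x}\le2\alpha\norm{\nabla_Rf(x)}$, and $\nabla_Rf$ is Lipschitz on $M$. So small steps are well defined and map non-critical points to non-critical points.

In the graph coordinates the Riemannian gradient is $F=(I+Dh^\top Dh)^{-1}\nabla f=\nabla f+O(\norm x^3)$. Hence $H:=DF(0)=\nabla^2f(0)$ and $B:=D^2F(0)=D^3f(0)$. Moreover
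\[
g(\alpha,x)=x-\alpha F(x)+E(x,-\alpha F(x)),
\]
where $E$ is smooth and $E(x,z)=O(\norm z^2)$. The projection of $(z,0)$ has coordinate $y$ satisfying $y-z+Dh(y)^\top h(y)=0$, so $E(0,z)=O(\norm z^3)$. Therefore
\begin{equation}\label{eq:E}
E(x,z)=O\big((\norm x+\norm z)\norm z^2\big).
\end{equation}
The term $E(x,-\alpha F(x))$ is $O(\alpha^2\norm{F(x)}^2)$ and its $x$-derivative is $O(\alpha^2)$. So conditions 1 and 2 hold as in Lemma \ref{lem:swap}.

For condition 3, treat $V$ as an independent variable and define
\[
z=x-\alpha V+E(x,-\alpha V),\quad W=V+F(z)-F(x),\quad\Psi(\alpha,\beta,x,V)=z-\beta W+E(z,-\beta W).
\]
Then $g(\beta,g(\alpha,x))=\Psi(\alpha,\beta,x,F(x))$. The smooth function $\Psi(\alpha,\beta,x,V)-\Psi(\beta,\alpha,x,V)$ vanishes when $\alpha=0$, when $\beta=0$ and when $\alpha=\beta$. It is also $O(\norm V^2)$, because
\[
\Psi=x-(\alpha+\beta)V+\alpha\beta DF(x)V+O(\norm V^2).
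\]
By three applications of Lemma \ref{lem:had} and Taylor's formula in $V$, it equals $\alpha\beta(\beta-\alpha)Q[V,V]$ for a symmetric bilinear map $Q$ that depends smoothly on $(\alpha,\beta,x,V)$. At $x=0$, estimate (\ref{eq:E}) shows that the part of $\Psi$ that is quadratic in $V$ is $-\frac12\alpha^2\beta B[V,V]$. Hence $Q(\alpha,\beta,0,0)=B/2$, and condition 3 follows by continuity. Now apply Corollary \ref{cor:global}.
\end{proof}

\subsection{Generic Objectives}
Let $\mathcal P$ be the space of polynomials of degree at most three on the ambient space, and let $\chi(x)=e^{-\norm x^2}$. The factor $\chi$ only serves to keep the derivatives of the perturbations bounded. The next result, with Theorems \ref{thm:GD}--\ref{thm:MGD}, gives Theorem \ref{thm:inf1}.

\begin{proposition}\label{prop:generic}
In each of the four settings above, for every $f$ and Lebesgue almost every $q\in\mathcal P$, every critical point of $f+\chi q$ is non-degenerate and is either a strict local minimizer or a coupled strict saddle ($\Phi$-coupled for mirror descent).
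\end{proposition}

\begin{proof}
First let the domain be open in $\R^d$. Fix a point $x$, a number $c$, and symmetric forms $A$ and $T$ of orders two and three. Since $\chi>0$, there is a unique $q\in\mathcal P$ such that the derivatives of $\chi q$ at $x$ of orders $0,1,2,3$ are $c,-\nabla f(x),A,T$. The map $\Theta:(x,c,A,T)\mapsto q$ is $C^1$ between spaces of equal dimension. Every pair $(x,q)$ with $x$ critical for $f+\chi q$ arises in this way.

Call $(x,c,A,T)$ bad if the relevant eigenproblem for $\nabla^2f(x)+A$ has a zero or repeated eigenvalue, or if the coupling coefficient of two independent eigenvectors vanishes. For fixed $x$, the first alternative holds only for a null set of $A$. For any other $A$ there are finitely many coefficients, each equal to $T[v,v,u]$ plus a constant, so they are all nonzero for almost every $T$. By Fubini's theorem the bad set is null, and so is its image under $\Theta$.

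A compact manifold is covered by finitely many graph charts, whose coordinates are affine functions on $\R^N$. Split $\mathcal P$ into the cubics in these coordinates and a complement. By Fubini's theorem we may fix the second component and absorb it into $f$. A change of chart alters the third derivative at a critical point only by a linear isomorphism and by terms that depend on the Hessian. So the argument above applies in each chart.
\end{proof}

The genericity can also be placed in the algorithm, leaving the objective untouched.

\begin{proposition}\label{prop:mirror}
Let $f$ be any $C^3$ function on $D$ with non-degenerate critical points, and let $\Phi$ be a strongly convex mirror map. For almost every small $q\in\mathcal P$, all strict saddles of $f$ are $(\Phi+\chi q)$-coupled.
\end{proposition}

\begin{proof}
For small $q$ the function $\Phi+\chi q$ is strongly convex and its gradient is a proper map, so it is a mirror map. There are countably many saddles. At each of them, the second and third derivatives of $\chi q$ are a surjective linear function of $q$. The eigenvalues are simple for almost every $S$, since they are simple for a suitable $S$ commuting with $\nabla^2f(x^*)$. Given such an $S$, (\ref{eq:MDc}) holds for almost every third derivative of the mirror map because $\mu\ne0$.
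\end{proof}

\section{Escape in Polynomial Time}\label{sec:time}
In this section $f:\R^d\to\R$ is $C^4$ and $K$ is a connected component of a sublevel set $\{f\le c\}$. We assume that
\[
\norm{D^jf}\le1\quad\text{on the convex hull of }K,\qquad j=2,3,4 .
\]
If these derivatives are bounded, this is arranged by scaling $f$. We run (\ref{eq:GD}) from $x_0\in K$ with the shuffled step-sizes given by $a_{2j}=\frac12$ and $a_{2j+1}=\frac14$. Write $y_j=x_{2j}$ and $V_j=\nabla f(y_j)$. By the descent lemma, all steps stay in $K$. In either order, the two steps from $y_j$ stay within distance $\norm{V_j}$ of $y_j$, and
\begin{equation}\label{eq:basic}
\tfrac38\norm{V_j}\le\norm{V_{j+1}}\le2\norm{V_j},\qquad\tfrac15\norm{V_j}^2\le f(y_j)-f(y_{j+1})\le2\norm{V_j}^2 .
\end{equation}

\begin{theorem}\label{thm:time}
There is an absolute constant $C$ with the following property. Let $0<\epsilon\le\delta\le\frac12$ and $0<p\le\frac12$, and suppose that every $\delta$-saddle in $K$ is $\delta$-coupled. Let $x_0\in K$ be any non-critical point with $\Delta=f(x_0)-\inf_Kf<\infty$, and put
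\[
\ell=\log\frac{2+\Delta}{\epsilon\,p\,\min\{1,\norm{\nabla f(x_0)}\}} .
\]
With probability at least $1-p$ there is $k\le\Delta\,(10\,\epsilon^{-2}+C\delta^{-12}\ell^2)$ such that
\begin{equation}\label{eq:sosp}
\norm{\nabla f(x_k)}\le\epsilon\quad\text{and}\quad\lambda_{\min}(\nabla^2f(x_k))>-\delta .
\end{equation}
\end{theorem}

The dimension enters only through $\Delta$, $\delta$ and the initial gradient, and the saddles need not be isolated. The main step is the next lemma, proved in Appendix \ref{app:escape}.

\begin{lemma}[Escape lemma]\label{lem:escape}
There is an absolute constant $C_0$ with the following property. Let $\delta,p\in(0,\frac12]$ and $\xi=\delta^2/2400$. If $y_0\in K$ is a $\delta$-coupled $\delta$-saddle with $V_0\ne0$, and $n\ge C_0\delta^{-4}\log\frac1{\delta p\norm{V_0}}$, then
\[
\PP\Big(\sum_{j<n}\norm{V_j}\le\xi\Big)\le p .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:time}]
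Let $n=\lceil C_1\delta^{-4}\ell\rceil$ with $C_1$ a large absolute constant. We divide the run into pieces until some $y_j$ satisfies (\ref{eq:sosp}). If $\norm{V_j}>\epsilon$, the next piece is one \emph{ordinary} pair of steps. By (\ref{eq:basic}) there are at most $5\Delta/\epsilon^2$ of these. Otherwise $y_j$ is a $\delta$-saddle, and the next piece is an \emph{episode}. Renumber so that it starts at $j=0$. The episode \emph{succeeds}, and ends, at the first $t\le n$ with
\begin{equation}\label{eq:success}
\sum_{j<t}\norm{V_j}\ge\frac\xi2\quad\text{and}\quad\norm{V_t}\ge\frac{\xi}{6n}.
\end{equation}

Such a $t$ exists whenever $\sum_{j<n}\norm{V_j}>\xi$. Indeed, let $t_0$ be the first index that satisfies the first inequality. Then $\sum_{j=t_0-1}^{n-1}\norm{V_j}>\xi/2$, so some $i$ in this range has $\norm{V_i}>\xi/(2n)$. By (\ref{eq:basic}), $t=i+1$ satisfies (\ref{eq:success}).

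By Cauchy--Schwarz, a successful episode decreases $f$ by at least $\xi^2/(20n)$. So there are at most $R=20n\Delta/\xi^2$ of them. Up to and including the first failure, each episode starts with gradient norm at least
\[
\rho=\min\{\norm{\nabla f(x_0)},\ \epsilon/3,\ \xi/(6n)\}.
\]
Put $p'=p/(R+1)$. Since $\log\frac1{\delta p'\rho}=O(\ell+\log C_1)$, Lemma \ref{lem:escape} applies with $p'$ once $C_1$ is large. Episodes start at stopping times, so each fails with conditional probability at most $p'$. Hence none fails, with probability at least $1-p$. In that case the number of steps is at most $2(5\Delta/\epsilon^2+nR)$, which is the stated bound.
\end{proof}

For the objectives of Proposition \ref{prop:generic} we obtain the optimal order of convergence, uniformly in the initial point.

\begin{corollary}[Uniform linear convergence]\label{cor:linear}
Suppose that $K$ is compact, its critical points are non-degenerate, and its strict saddles are coupled. There is a constant $C_f$ such that for all $\epsilon,p\in(0,\frac12]$ and every non-critical $x_0\in K$, with probability at least $1-p$, the iterates converge to a strict local minimizer $x_\infty$ and
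\[
\norm{x_k-x_\infty}\le\epsilon\quad\text{for all }k\ge C_f\log\frac1{\epsilon\,p\,\min\{1,\norm{\nabla f(x_0)}\}} .
\]
\end{corollary}

\begin{proof}
There are finitely many critical points in $K$. For small $\delta$, every $\delta$-saddle in $K$ is $\delta$-coupled. Otherwise, along a sequence $\delta\to0$, the offending points converge to a strict saddle, their projectors converge by non-degeneracy, and the offending vectors converge to an eigenvector that violates Definition \ref{def:coupled}. For small $\delta$ it is also true that a point of $K$ with $\norm{\nabla f}\le\delta$ and $\lambda_{\min}(\nabla^2f)>-\delta$ lies in a ball around a strict local minimizer on which both steps are contractions. Fix such a $\delta$.

Next, $\sum_j\norm{V_j}$ is bounded uniformly in $x_0$ and in the bits, by the usual \L{}ojasiewicz argument. Let $Z$ be the finite set of critical values in $K$. Non-degeneracy and compactness give $\dist(f(x),Z)\le c_1\norm{\nabla f(x)}^2$ on $K$. By (\ref{eq:basic}),
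\[
\norm{V_j}\le5\sqrt{c_1+2}\int_{f(y_{j+1})}^{f(y_j)}\dist(t,Z)^{-1/2}\,dt,
\]
and the integrand is integrable over $f(K)$.

Now repeat the proof of Theorem \ref{thm:time} with gradient accuracy $\delta$. The number of ordinary pairs is bounded. By (\ref{eq:success}) and the bound just proved, so is the number of successful episodes. Each episode takes $O(\ell)$ steps. After that, $O(\log\frac1\epsilon)$ contracting steps suffice.
\end{proof}

\begin{remark}[The three logarithms are necessary]
One step multiplies the gradient norm by a factor between $\frac12$ and $\frac32$. This forces the term $\log\frac1\epsilon$, and also the term $\log\frac1{\norm{\nabla f(x_0)}}$ when $x_0$ is near a saddle. If $x_0$ lies on the stable manifold of a saddle for the unshuffled order, then the first $2j$ steps follow that order with probability $2^{-j}$. This forces the term $\log\frac1p$.
\end{remark}

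\section{Conclusion}
We showed that on generic objectives the order of the step-sizes supplies all the randomness needed to avoid saddles. The guarantee holds from every non-critical initial point, for four first-order methods with vanishing step-sizes, and it is quantitative for gradient descent with two constant step-sizes. It does not cover saddles that are protected by a symmetry, unless the geometry is perturbed as in Proposition \ref{prop:mirror}. We have not optimized the exponent of $\delta$. Two questions remain open: how $\delta$ scales with the dimension in concrete statistical models, and whether higher derivatives can replace the third one when the coupling coefficient vanishes.

\appendix
\section{Statement of Theorems Used}
\begin{theorem}[L\'evy's zero-one law, see \cite{Dur}]\label{thm:levy}
Let $(\mathcal F_j)$ be a filtration and let $A\in\sigma(\bigcup_j\mathcal F_j)$. Then $\PP(A\mid\mathcal F_j)\to\mathbf 1_A$ almost surely.
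\end{theorem}

\begin{lemma}[Hadamard]\label{lem:had}
If a $C^\infty$ function on a ball around the origin vanishes on the kernel of a nonzero linear form, then it is the product of that form and a $C^\infty$ function.
\end{lemma}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Let $P$ be the orthogonal projector onto the eigenvectors of $H$ with negative eigenvalue. Choose $\gamma>0$ so that all these eigenvalues are at most $-\gamma$.

\begin{lemma}\label{lem:cone}
For every $\eta\in(0,1)$ and all small enough $\epsilon>0$ the following holds. Let $0<\alpha_k\le\epsilon$ for $k\ge k_0$, with $\sum\alpha_k=\infty$. Let $(w_k)_{k\ge k_0}$ be a bounded sequence with
\[
\norm{w_{k+1}-(I-\alpha_kH)w_k}\le\epsilon\alpha_k\norm{w_k}.
\]
\begin{enumerate}
\item[(a)] $\norm{Pw_k}\le\eta\norm{w_k}$ for all $k\ge k_0$.
\item[(b)] If no $w_k$ is zero, then $\res_H(w_k)\le\eta$ for infinitely many even $k$.
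\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $u_k=\norm{Pw_k}$ and $s_k=\norm{(I-P)w_k}$, and take $\epsilon\le\min\{\gamma\eta/8,1/\norm H\}$. If $s_k\le u_k/\eta$, then $\norm{w_k}\le2u_k/\eta$, and so
\[
u_{k+1}\ge\big(1+\tfrac34\gamma\alpha_k\big)u_k,\qquad s_{k+1}\le(1+2\epsilon\alpha_k)u_k/\eta\le u_{k+1}/\eta .
\]
If (a) fails at some $k$, then $u_k>0$ and $s_k\le u_k/\eta$. The inequalities then hold from that time on, and $u_k\to\infty$. This contradicts boundedness.

(b) Let $v_k=w_k/\norm{w_k}$, $\lambda_k=\langle v_k,Hv_k\rangle$ and $r_k=\norm{Hv_k-\lambda_kv_k}=\res_H(w_k)$. With constants that depend only on $\norm H$,
\[
v_{k+1}=v_k-\alpha_k(Hv_k-\lambda_kv_k)+O(\epsilon\alpha_k).
\]
Hence $\lambda_{k+1}=\lambda_k-2\alpha_kr_k^2+O(\epsilon\alpha_k)$ and $r_{k+1}=r_k+O(\epsilon)$. Suppose that $r_k>\eta$ for all large even $k$. For small $\epsilon$ we get $r_k>\eta/2$ and $\lambda_{k+1}\le\lambda_k-\alpha_k\eta^2/4$ for all large $k$. This is impossible because $|\lambda_k|\le\norm H$.
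\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
There is $\kappa\in(0,1)$ such that every unit vector $v$ satisfies
\begin{equation}\label{eq:kappa}
\norm{Pv}\le\kappa,\quad\res_H(v)\le\kappa\quad\Longrightarrow\quad\norm{PB[v,v]}\ge\kappa .
\end{equation}
Otherwise compactness would give an eigenvector $v$ with $Pv=0$ and $PB[v,v]=0$, and $(H,B)$ would not be coupled. Put $\eta=\kappa/(4\norm B+4)$, and take $\epsilon\le\kappa/4$ as in Lemma \ref{lem:cone}. Choose a small ball $U$ around $x^*$ and an index $J_0$ so that $F$ is bounded on $U$, and so that the step-sizes $a_k$ with $k\ge2J_0$ are at most $\epsilon$ and satisfy conditions 1--3 on $U$.

Fix $J\ge J_0$, let $A=\{x_k\in U\text{ for all }k\ge2J\}$, and let $\mathcal F_j=\sigma(\sigma_0,\dots,\sigma_{j-1})$. Call $j\ge J$ \emph{good} if $x_{2j}\in U$, $F(x_{2j})\neq0$, and $v=F(x_{2j})/\norm{F(x_{2j})}$ satisfies the two assumptions in (\ref{eq:kappa}). This event belongs to $\mathcal F_j$.

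Suppose that $j$ is good. By condition 3, the two possible values of $x_{2j+2}$ differ by a nonzero multiple $w$ of $B[v,v]+e$, where $\norm e\le2\epsilon\le\kappa/2$. Therefore $w\ne0$ and
\[
\frac{\norm{Pw}}{\norm w}\ge\frac{\kappa/2}{\norm B+1}>\eta .
\]
Fix all the bits after $\sigma_j$. If both runs stayed in $U$, their difference would satisfy the hypotheses of Lemma \ref{lem:cone} from time $2j+2$ on, by condition 1. This contradicts part (a). So at most one value of $\sigma_j$ leads to $A$, and
\[
\PP(A\mid\mathcal F_j)\le\tfrac12\quad\text{whenever $j$ is good.}
\]
By Theorem \ref{thm:levy}, almost surely on $A$ only finitely many $j$ are good.

On the other hand, suppose that $A$ holds and $F(x_k)\neq0$ for all large $k$. By condition 2, Lemma \ref{lem:cone} applies to a tail of $w_k=F(x_k)$, and shows that infinitely many $j$ are good. So this event has probability zero. Taking the union over $J$ completes the proof.
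\end{proof}

\section{Proof of Lemma \ref{lem:escape}}\label{app:escape}
Let $H=\nabla^2f(y_0)$ and let $P$ be as in Definition \ref{def:delta}. Put
\[
\theta=\delta/8,\qquad\zeta=6\xi=\delta^2/400,\qquad\pi(\lambda)=(1-\lambda/2)(1-\lambda/4).
\]
On $[-1,1]$ we have $\frac38\le\pi\le\frac{15}8$ and $\pi'\le-\frac12$. Also $\pi(\lambda)\ge1+6\theta$ for $\lambda\le-\delta$. For matrices of norm at most one, and $\{\alpha,\beta\}=\{\frac12,\frac14\}$,
\begin{equation}\label{eq:prod}
\norm{(I-\beta A_2)(I-\alpha A_1)-\pi(A)}\le\max_i\norm{A_i-A},
\end{equation}
because $\beta(1+\alpha)+\alpha(1+\beta)=1$.

The gradients along one run and the differences between two runs both follow a slowly varying power iteration. We treat them together. A \emph{chain} consists of nonzero vectors $w_0,\dots,w_n$ and symmetric matrices $H_0,\dots,H_n$ of norm at most one such that
\begin{equation}\label{eq:chain}
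\norm{H_0-H}+\sum_{j<n}e_j\le\zeta,\qquad\text{where }e_j=\norm{H_{j+1}-H_j}+\frac{\norm{w_{j+1}-\pi(H_j)w_j}}{\norm{w_j}} .
\end{equation}
A tail of a chain is a chain. The \emph{growth factor} $q_j=\norm{\pi(H_j)w_j}/\norm{w_j}$ differs from $\norm{w_{j+1}}/\norm{w_j}$ by at most $\zeta$.

\begin{lemma}\label{lem:chain}
Every chain has the following properties.
\begin{enumerate}
\item[(a)] $\norm{w_{j+1}}\ge(q_i-11\zeta)\norm{w_j}$ whenever $i\le j<n$.
\item[(b)] At most $1024/\delta^2$ indices $j<n$ satisfy $\res_H(w_j)>\delta$.
\item[(c)] If $\norm{Pw_0}\ge\frac\delta2\norm{w_0}$, then $\norm{w_j}\ge\frac\delta4(1+3\theta)^j\norm{w_0}$ for all $j\le n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda$ be a random eigenvalue of $H_j$, with probabilities given by the squared coordinates of $w_j/\norm{w_j}$ in an orthonormal eigenbasis. Then $\operatorname{Var}\lambda=\res_{H_j}(w_j)^2$. Put $\tilde q=\norm{\pi(H_j)^2w_j}/\norm{\pi(H_j)w_j}$. Since $(\pi^2)'\le-\frac38$ on $[-1,1]$,
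\[
\tilde q^{\,2}-q_j^2=\frac{\operatorname{Var}\big(\pi(\lambda)^2\big)}{\mathbb E\,\pi(\lambda)^2}\ge\frac9{256}\res_{H_j}(w_j)^2 .
\]
As $\tilde q+q_j\le4$, we get $\tilde q-q_j\ge\res_{H_j}(w_j)^2/128$. The unit vectors in the directions of $w_{j+1}$ and $\pi(H_j)w_j$ differ by at most $\frac{16}3$ times the second term of $e_j$. By (\ref{eq:prod}), $\norm{\pi(H_{j+1})-\pi(H_j)}$ is at most the first term. Since $\frac{16}3\cdot\frac{15}8=10$,
\begin{equation}\label{eq:mono}
q_{j+1}\ge q_j+\tfrac1{128}\res_{H_j}(w_j)^2-10e_j .
\end{equation}
In particular $q_j\ge q_i-10\zeta$ for $j\ge i$, which gives (a). Summing (\ref{eq:mono}) gives $\sum_{j<n}\res_{H_j}(w_j)^2\le256$. If $\res_H(w_j)>\delta$, then $\res_{H_j}(w_j)>\delta-\zeta>\delta/2$. This gives (b).

For (c), let $\norm{w_0}=1$. Let $t$ be the first index with $q_t\ge1+4\theta$, or $t=n$ if there is none. For $j<t$ we have $\norm{w_j}\le(1+5\theta)^j$ and $\norm{w_{j+1}-\pi(H)w_j}\le\zeta\norm{w_j}$. Hence
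\[
\norm{Pw_{j+1}}\ge(1+6\theta)\norm{Pw_j}-\zeta(1+5\theta)^j .
\]
Summing a geometric series gives $\norm{Pw_j}\ge(\frac\delta2-\frac\zeta\theta)(1+6\theta)^j\ge\frac\delta4(1+6\theta)^j$ for $j\le t$. By (a), each later step multiplies the norm by at least $1+4\theta-11\zeta\ge1+3\theta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:escape}]
Let $b=1024/\delta^2$ and $m=\lceil b+\log_2(1/p)\rceil$. Choose an integer $s=O(\delta^{-1}\log\frac1\delta)$ such that
\begin{equation}\label{eq:s}
\frac{16}{\delta^2}\sum_{r\ge1}(1+\theta/2)^{-rs}\le\xi,
\end{equation}
and put $n_1=ms$. Since $n_1/\delta=O(\delta^{-4}\log\frac1{\delta p})$, a large enough $C_0$ ensures that $n>n_1$ and
\begin{equation}\label{eq:n}
(1+\theta/4)^{n-n_1}\cdot\frac{\delta^2}{512}\,e^{-2n_1}\norm{V_0}^2\ge1 .
\end{equation}
By (\ref{eq:basic}), every run satisfies $\norm{V_i}\ge e^{-n_1}\norm{V_0}$ for $i\le n_1$. Call a run \emph{stuck} if $\sum_{j<n}\norm{V_j}\le\xi$. A stuck run has $\norm{y_j-y_0}\le\xi$ for $j\le n$, and $\norm{V_n}<1$.

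\medskip\noindent\emph{Step 1: the gradients of a stuck run.}
We have $V_{j+1}=(I-\beta A_2)(I-\alpha A_1)V_j$, where $A_1,A_2$ are the mean Hessians along the two steps. These matrices and $\nabla^2f(y_{j+1})$ are within $\norm{V_j}$ of $H_j=\nabla^2f(y_j)$. By (\ref{eq:prod}), $e_j\le2\norm{V_j}$, so the gradients form a chain.

Let $i\le n_1$. If $q_i\ge1+\theta/2$, then by Lemma \ref{lem:chain}(a) the gradient grows by a factor at least $1+\theta/4$ in every later pair, and (\ref{eq:n}) gives $\norm{V_n}\ge1$. If $\norm{PV_i}>\delta\norm{V_i}$, then Lemma \ref{lem:chain}(c) and (\ref{eq:n}) give the same contradiction. Therefore
\begin{equation}\label{eq:stuck}
\norm{V_{i+1}}\le(1+\theta)\norm{V_i}\quad\text{and}\quad\norm{PV_i}\le\delta\norm{V_i}\qquad\text{for all }i\le n_1 .
\end{equation}
By Lemma \ref{lem:chain}(b), at most $b$ indices $i<n$ have $\res_H(V_i)>\delta$.

\medskip\noindent\emph{Step 2: where two stuck runs can separate.}
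Call $0,s,\dots,(m-1)s$ the \emph{marked} indices. Consider two stuck runs $(y_j)$ and $(y_j')$ whose bits agree at all unmarked indices and first differ at $i$. We claim that $\res_H(V_i)>\delta$.

Suppose not, and let $w_j=y_j-y_j'$. By (\ref{eq:swap}), $w_{i+1}=\pm\frac1{64}\bar B[V_i,V_i]$, where $\norm{\bar B}\le1$ and $\norm{\bar B-D^3f(y_0)}\le\xi$. By (\ref{eq:stuck}) and $\delta$-coupling,
\begin{equation}\label{eq:seed}
\norm{Pw_{i+1}}\ge\frac\delta{128}\norm{V_i}^2\ge\frac\delta2\norm{w_{i+1}} .
\end{equation}
For $j>i$, let $\bar H_j$ be the mean Hessian on $[y_j,y_j']$, so that $\norm{\bar H_{i+1}-H}\le\xi$. Apply the order of the first run to both $y_j$ and $y_j'$, and then correct the second run by (\ref{eq:swap}) if its order is different. This gives
\[
w_{j+1}=(I-\beta A)(I-\alpha\bar H_j)w_j+c_j .
\]
Here $A$ is the mean Hessian between the two intermediate points, $c_j=0$ at unmarked indices, and $\norm{c_j}\le\norm{V_j'}^2/64$ at marked ones. Both $A$ and $\bar H_{j+1}$ are within $\norm{V_j}+\norm{V_j'}$ of $\bar H_j$. So the error terms of $(w_j,\bar H_j)$ satisfy
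\begin{equation}\label{eq:ej}
e_j\le2\big(\norm{V_j}+\norm{V_j'}\big)+\norm{c_j}/\norm{w_j}.
\end{equation}

We show by induction on $t\le n$ that $w_{i+1},\dots,w_t$ is a chain. This is clear for $t=i+1$. If it holds for $t$, then Lemma \ref{lem:chain}(c) and (\ref{eq:seed}) give
\begin{equation}\label{eq:grow}
\norm{w_j}\ge\frac{\delta^2}{512}(1+3\theta)^{j-i-1}\norm{V_i}^2\qquad(i<j\le t).
\end{equation}
At a marked index $j\in(i,t]$, (\ref{eq:stuck}) for the second run gives $\norm{V_j'}\le(1+\theta)^{j-i}\norm{V_i}$. Since $(1+\theta)^2(1+\theta/2)\le1+3\theta\le2$, we obtain
\[
\frac{\norm{c_j}}{\norm{w_j}}\le\frac{16}{\delta^2}(1+\theta/2)^{-(j-i)} .
\]
As $j-i$ is a positive multiple of $s$, these ratios sum to at most $\xi$ by (\ref{eq:s}). If $t<n$, then (\ref{eq:ej}) shows that the left side of (\ref{eq:chain}) for $w_{i+1},\dots,w_{t+1}$ is at most $\xi+4\xi+\xi=\zeta$. Also $\norm{w_{t+1}}\ge(\frac38-\zeta)\norm{w_t}>0$. This completes the induction.

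Now (\ref{eq:grow}) and (\ref{eq:n}) give $\norm{w_n}\ge1$. But both runs are stuck, so $\norm{w_n}\le2\xi$. This contradiction proves the claim.

\medskip\noindent\emph{Step 3: counting.}
Condition on the unmarked bits, and let $\mathcal S\subset\{0,1\}^m$ be the set of patterns of marked bits that give a stuck run. Say that a prefix \emph{branches} if both of its one-bit extensions are prefixes of elements of $\mathcal S$. By Step 2, the gradient at the corresponding marked index has residual greater than $\delta$. By Step 1, each element of $\mathcal S$ therefore has at most $b$ branching prefixes. A binary tree with at most $b$ branching nodes on each path from the root has at most $2^b$ leaves. Hence the conditional probability of being stuck is at most $2^{b-m}\le p$.
\end{proof}

\end{document}
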